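# A Short Proof of the Rocco–Martínez-Legaz Surjectivity Theorem for Maximal Monotone Operators of Type (D)

Claude

*Autonomous unpublished manuscript*

Rocco and Martínez-Legaz characterized, by means of Fenchel functionals, surjectivity properties of the bidual extensions of two maximal monotone operators of type (D) on a Banach space, and showed that a condition of Attouch–Brézis type is sufficient for these properties. We prove their theorem in full, both for the sum of the graphs and for the range of the sum, using only the Hahn–Banach and Banach–Steinhaus theorems. The Attouch–Brézis theorem is avoided because the two convex functions involved are separated by the duality product, which is Lipschitz on bounded sets.

*Keywords:* Maximal monotone operator, type (D), Fitzpatrick family, Fenchel functional, uniform boundedness

*2020 Mathematics Subject Classification:* 47H05, 46N10, 47N10

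## 1. Introduction

Fitzpatrick [5] showed that a maximal monotone operator $T:X\rightrightarrows X^*$ on a real Banach space can be described by convex functions. Write $\pi(x,x^*)=\langle x,x^*\rangle$. The Fitzpatrick family $\mathcal H_T$ consists of the lower semicontinuous convex functions $h:X\times X^*\to\mathbb R\cup\{+\infty\}$ that majorize $\pi$ and agree with it on the graph $\mathcal G(T)$.

Simons and Zălinescu [16] combined such functions with Fenchel duality to reprove Rockafellar's surjectivity theorem [13]. Martínez-Legaz [10] then showed that the duality mapping can be replaced by any maximal monotone operator whose Fitzpatrick function is finite. Related conditions on the domains of representing functions are due to Borwein [2], Zălinescu [18] and Simons [15, Theorem 30.2]. Boţ and Grad [3] compare these and give weaker conditions of closedness type. These results concern reflexive spaces.

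Rocco and Martínez-Legaz [12] treated maximal monotone operators $S,T$ of type (D) on an arbitrary Banach space. Their main result [12, Theorem 3.2] characterizes the points of $X\times X^*$ lying in $\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$, where the tilde denotes Gossez's extension to the bidual, and gives a sufficient condition for membership. Their proof, the only one of the full statement known to us, rests on three quoted results:

- the theorem of Marques Alves and Svaiter [9, Theorem 1.1] on conjugates of the members of $\mathcal H_T$ and uniqueness of the extension to the bidual;
- Simons' criterion for the existence of a Fenchel functional [15, Theorem 7.4];
- the Attouch–Brézis theorem [1], in the form [15, Theorem 15.1].

The purpose of this note is to give a short proof that assumes none of the three. The criterion is a single application of the separation theorem, which we include. The other two results are not needed.

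The main simplification concerns the sufficient condition. The Attouch–Brézis theorem starts from an inequality $f+g\ge0$, and its usual proofs supplement a category argument with the Krein–Šmulian theorem or with an iteration of open mapping type. Here more is known, namely $f\ge\pi\ge-g$. Since $\pi$ is Lipschitz on balls, $f$ and $-g$ can be separated on every ball with no qualification condition. The qualification condition then makes the separating functionals pointwise bounded on the relevant subspace, and the Banach–Steinhaus theorem finishes the argument (Lemma 3.1).

The second simplification is that the conjugates of the members of $\mathcal H_T$ need not be studied. One passage to the limit in the formula for the Fitzpatrick function gives all that is required about the bidual.

The individual devices have precedents. Truncation to bounded sets appears in the proofs of the sum theorem by Rockafellar [13] and Voisei [17]. Attouch and Brézis [1] themselves bound dual variables by the Banach–Steinhaus theorem. Nonlinear functions lying between a convex and a concave function are studied by Lewis and Lucchetti [8]. The contribution of this note is the combination in Lemma 3.1 and the resulting proof. The theorems and corollaries are those of [12].

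Section 2 fixes the notation and proves the standard facts that we use. Section 3 contains the proof of the main theorem. Section 4 obtains the version for the range by changing one reflection.

## 2. Notation and preliminary facts

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Put
$$Z=X\times X^*\subseteq\widetilde Z=X^{**}\times X^*,$$
with the Euclidean product norm. In the manner of Simons [15], for $\xi=(x^{**},x^*)$ and $\eta=(y^{**},y^*)$ in $\widetilde Z$ we write
$$[\xi,\eta]=\langle x^{**},y^*\rangle+\langle y^{**},x^*\rangle,\qquad \pi(\xi)=\tfrac12[\xi,\xi].$$
This bilinear form is symmetric and satisfies $|[\xi,\eta]|\le\|\xi\|\,\|\eta\|$. The continuous linear functionals on $Z$ are exactly the maps $[\,\cdot\,,\xi]$ with $\xi\in\widetilde Z$. Accordingly, we identify $\xi=(x^{**},x^*)$ with $(x^*,x^{**})\in Z^*$.

The letter $\varrho$ stands for either of the reflections
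$$\varrho_1(x^{**},x^*)=(-x^{**},x^*),\qquad \varrho_2(x^{**},x^*)=(x^{**},-x^*).$$
Each is a linear involution that preserves $Z$ and satisfies
$$[\varrho\xi,\eta]=-[\xi,\varrho\eta],\qquad \pi(\xi)+\pi(\varrho\xi)=0.\tag{1}$$

Let $T:X\rightrightarrows X^*$ be maximal monotone, and define on $\widetilde Z$
$$\Phi_T(\eta)=\sup_{a\in\mathcal G(T)}\{[\eta,a]-\pi(a)\}=\pi(\eta)-\inf_{a\in\mathcal G(T)}\pi(\eta-a).$$
The restriction of $\Phi_T$ to $Z$ is the Fitzpatrick function $\varphi_T$. We denote by $\sigma_T$ the largest lower semicontinuous convex function on $Z$ that does not exceed $\pi$ on $\mathcal G(T)$.

The graph of Gossez's extension $\widetilde T$ consists of the points of $\widetilde Z$ monotonically related to $\mathcal G(T)$. In other words,
$$\mathcal G(\widetilde T)=\{\xi\in\widetilde Z:\Phi_T(\xi)\le\pi(\xi)\}.\tag{2}$$
By maximality, $\mathcal G(\widetilde T)\cap Z=\mathcal G(T)$. The operator $T$ is *of type* (D) [6, 7] if, for every $(x^{**},x^*)\in\mathcal G(\widetilde T)$, some bounded net $(x_\alpha,x_\alpha^*)$ in $\mathcal G(T)$ satisfies $x_\alpha\to x^{**}$ in $\sigma(X^{**},X^*)$ and $x^*_\alpha\to x^*$ in norm.

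Part (a) of the next lemma comes from [5, 4]. Part (b) is the familiar limiting argument by which type (D) implies type (NI); see [14].

**Lemma 2.1.** *Let $T:X\rightrightarrows X^*$ be maximal monotone.*

(a) *The functions $\varphi_T$ and $\sigma_T$ belong to $\mathcal H_T$. Every $h\in\mathcal H_T$ satisfies $\varphi_T\le h\le\sigma_T$ and equals $\pi$ only on $\mathcal G(T)$.*

(b) *If $T$ is of type* (D), *then $\Phi_T\ge\pi$ on $\widetilde Z$, and*
$$\Phi_T(\eta)\ge[\eta,\xi]-\pi(\xi)\qquad\forall\,\eta\in\widetilde Z,\ \xi\in\mathcal G(\widetilde T).\tag{3}$$

**Proof.** (a) The function $\varphi_T$ is a supremum of continuous affine functions. It equals $\pi$ on $\mathcal G(T)$ by monotonicity and is strictly larger elsewhere by maximality. Hence $\varphi_T\in\mathcal H_T$. For $h\in\mathcal H_T$, $y\in Z$, $a\in\mathcal G(T)$ and $0<t<1$,
$$t\,h(y)+(1-t)\pi(a)\ge h(a+t(y-a))\ge\pi(a)+t[y-a,a]+t^2\pi(y-a).$$
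Subtract $\pi(a)$, divide by $t$ and let $t\downarrow0$. This gives $h(y)\ge[y,a]-\pi(a)$, so $h\ge\varphi_T$, and in particular $h>\pi$ off $\mathcal G(T)$. The definition of $\sigma_T$ gives $h\le\sigma_T$, and therefore also $\sigma_T\in\mathcal H_T$.

(b) Let $a_\alpha=(x_\alpha,x^*_\alpha)$ approximate $\xi=(x^{**},x^*)\in\mathcal G(\widetilde T)$ as in the definition. Then $[\eta,a_\alpha]\to[\eta,\xi]$ and
$$\pi(a_\alpha)-\pi(\xi)=\langle x_\alpha,x^*_\alpha-x^*\rangle+\langle x_\alpha-x^{**},x^*\rangle\to0.$$
Thus (3) follows from $\Phi_T(\eta)\ge[\eta,a_\alpha]-\pi(a_\alpha)$. Taking $\eta=\xi$ gives $\Phi_T\ge\pi$ on $\mathcal G(\widetilde T)$. Outside this set the inequality holds by (2). □

Let $f,g:Z\to\mathbb R\cup\{+\infty\}$ be proper and convex. A point $\xi\in\widetilde Z$ is a *Fenchel functional* for $f$ and $g$ [15] if $f^*(\xi)+g^*(-\xi)\le0$. Written out, this means
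$$f(y)+g(z)\ge[y-z,\xi]\qquad\forall\,y,z\in Z.\tag{4}$$
The following criterion is [15, Theorem 7.4(a)].

**Lemma 2.2.** *Proper convex functions $f,g$ on $Z$ have a Fenchel functional if and only if there is $M\ge0$ such that*
$$f(y)+g(z)\ge-M\|y-z\|\qquad\forall\,y,z\in Z.\tag{5}$$

**Proof.** Inequality (4) gives (5) with $M=\|\xi\|$. Conversely, (5) says that the nonempty convex set
$$C=\{(y-z,r):y,z\in Z,\ r\in\mathbb R,\ r\ge f(y)+g(z)\}$$
misses the open convex cone $K=\{(e,r)\in Z\times\mathbb R:r<-M\|e\|\}$. By the Hahn–Banach theorem, some continuous linear functional is negative on $K$ and nonnegative on $C$. Since $(0,-1)\in K$, a positive multiple of it has the form $(e,r)\mapsto r-[e,\xi]$. Its nonnegativity on $C$ is (4). □

We shall also use the quantity
$$\iota(f,g)=\inf\left\{\frac{f(y)+g(z)}{\|y-z\|}:\ y\in\operatorname{dom}f,\ z\in\operatorname{dom}g,\ y\ne z\right\},$$
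where $\inf\emptyset=+\infty$. When $f+g\ge0$, inequality (5) is automatic for $y=z$. In that case it holds for some $M$ exactly when $\iota(f,g)>-\infty$.

**Remark 2.3.** For $T$ maximal monotone of type (D) and $p\in Z$, let $T_p$ be the operator with graph $\mathcal G(T)-p$. Directly from the definitions, $T_p$ is maximal monotone of type (D), and its extension has graph $\mathcal G(\widetilde T)-p$. For $h\in\mathcal H_T$ put, as in [11],
$$h_p(y)=h(y+p)-[y,p]-\pi(p).$$
Then $(h_p-\pi)(y)=(h-\pi)(y+p)$. Hence $h_p\in\mathcal H_{T_p}$ and $\operatorname{dom}h_p=\operatorname{dom}h-p$.

## 3. The sum of the graphs

Two lemmas precede the theorem. The first takes the place of the Attouch–Brézis theorem.

**Lemma 3.1.** *Let $f,g$ be proper convex functions on $Z$ with $f\ge\pi\ge-g$. If*
$$F=\bigcup_{\lambda>0}\lambda(\operatorname{dom}f-\operatorname{dom}g)$$
*is a closed subspace of $Z$, then $f$ and $g$ have a Fenchel functional.*

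**Proof.** Let $U_n=\{z\in Z:\|z\|\le n\}$, where $n$ runs over the positive integers large enough for $U_n$ to meet both domains. For $y,z\in U_n$,
$$f(y)+g(z)\ge\pi(y)-\pi(z)=\tfrac12[y-z,y+z]\ge-n\|y-z\|.$$
Apply Lemma 2.2 to $f$ and $g$, redefined as $+\infty$ outside $U_n$. It yields $\xi_n\in\widetilde Z$ such that
$$f(y)+g(z)\ge[y-z,\xi_n]\qquad\forall\,y,z\in U_n.\tag{6}$$

For fixed $y\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$, inequality (6) applies for all but finitely many $n$. Hence $\sup_n[e,\xi_n]<+\infty$ for every $e\in F$. As $F=-F$, the functionals $[\,\cdot\,,\xi_n]$ are pointwise bounded on the Banach space $F$. By the Banach–Steinhaus theorem, there is $M\ge0$ with $|[e,\xi_n]|\le M\|e\|$ for all $e\in F$ and all $n$.

Using (6) once more, with $n$ large, we get $f(y)+g(z)\ge-M\|y-z\|$ whenever $y\in\operatorname{dom}f$ and $z\in\operatorname{dom}g$. So (5) holds and Lemma 2.2 applies. □

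The second lemma identifies the Fenchel functionals. It corresponds to [12, Lemmas 3.1 and 4.1].

**Lemma 3.2.** *Let $A,B:X\rightrightarrows X^*$ be maximal monotone of type* (D), *and let $h\in\mathcal H_A$, $k\in\mathcal H_B$ and $\varrho\in\{\varrho_1,\varrho_2\}$. A point $\xi\in\widetilde Z$ is a Fenchel functional for $h$ and $k\circ\varrho$ if and only if*
$$\xi\in\mathcal G(\widetilde A)\quad\text{and}\quad\varrho\xi\in\mathcal G(\widetilde B).\tag{7}$$

**Proof.** Replace $z$ by $\varrho z$ in (4) and use (1). We see that $\xi$ is a Fenchel functional exactly when
$$h(y)+k(z)\ge[y,\xi]+[z,\varrho\xi]\qquad\forall\,y,z\in Z.\tag{8}$$
If (7) holds, Lemma 2.1 gives
$$h(y)\ge\varphi_A(y)\ge[y,\xi]-\pi(\xi),\qquad k(z)\ge\varphi_B(z)\ge[z,\varrho\xi]-\pi(\varrho\xi).$$
The sum of these inequalities is (8).

Conversely, restrict (8) to $y\in\mathcal G(A)$ and $z\in\mathcal G(B)$, where $h$ and $k$ equal $\pi$. Taking suprema, we obtain
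$$\Phi_A(\xi)+\Phi_B(\varrho\xi)\le0=\pi(\xi)+\pi(\varrho\xi).$$
Since $\Phi_A\ge\pi$ and $\Phi_B\ge\pi$, this forces $\Phi_A(\xi)=\pi(\xi)$ and $\Phi_B(\varrho\xi)=\pi(\varrho\xi)$. Now (7) follows from (2). □

We can now prove the main theorem. The operators $A$ and $B$ below are written $\tau_{-u^*}\circ S\circ\tau_u$ and $\tau_{v^*}\circ T\circ\tau_v$ in [12].

**Theorem 3.3 ([12, Theorem 3.2]).** *Let $X$ be a Banach space and let $S,T:X\rightrightarrows X^*$ be maximal monotone of type* (D). *Given $(u,u^*),(v,v^*)\in Z$, put*
$$(w,w^*)=(u+v,u^*+v^*),\qquad A=S_{(u,u^*)},\qquad B=T_{(v,-v^*)}.$$
*Then conditions* (a)–(e) *are equivalent:*

(a) $(w,w^*)\in\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$;

(b) *some $\xi\in\widetilde Z$ is a Fenchel functional for $h$ and $k\circ\varrho_1$ simultaneously for all $h\in\mathcal H_A$, $k\in\mathcal H_B$;*

(c) *$h$ and $k\circ\varrho_1$ have a Fenchel functional for some $h\in\mathcal H_A$, $k\in\mathcal H_B$;*

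(d) $\iota(\varphi_A,\varphi_B\circ\varrho_1)>-\infty$;

(e) $\iota(\sigma_A,\sigma_B\circ\varrho_1)>-\infty$.

*For reflexive $X$, two more equivalent conditions are:*

(f) *some $z\in Z$ satisfies $(h+k\circ\varrho_1)(z)=0$ for all $h\in\mathcal H_A$, $k\in\mathcal H_B$;*

(g) *$(h+k\circ\varrho_1)(z)=0$ for some $z\in Z$, $h\in\mathcal H_A$, $k\in\mathcal H_B$.*

*Whether or not $X$ is reflexive,* (a)–(e) *hold if, for some $h\in\mathcal H_S$ and $k\in\mathcal H_T$,*
$$\bigcup_{\lambda>0}\lambda\big(\operatorname{dom}h-\varrho_1(\operatorname{dom}k)-(w,w^*)\big)\ \text{ is a closed subspace of }Z.\tag{9}$$

**Proof.** Write $\varrho=\varrho_1$, $p=(u,u^*)$ and $q=(v,-v^*)$, so that $A=S_p$, $B=T_q$ and $(w,w^*)=p-\varrho q$. Since $\mathcal G(-\widetilde T)=-\varrho\,\mathcal G(\widetilde T)$, condition (a) says that $s-p=\varrho(t-q)$ for some $s\in\mathcal G(\widetilde S)$ and $t\in\mathcal G(\widetilde T)$. Setting $\xi=s-p$, we see that (a) is equivalent to

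(a′) *some $\xi\in\widetilde Z$ satisfies* (7).

The rest of the proof is valid for either reflection $\varrho$ and any $p,q\in Z$.

(a′) ⟹ (b) and (c) ⟹ (a′). These are the two directions of Lemma 3.2.

(b) ⟹ (d). By (4), $\iota(\varphi_A,\varphi_B\circ\varrho)\ge-\|\xi\|$.

(d) ⟹ (e). We have $\sigma_A\ge\varphi_A$ and $\sigma_B\ge\varphi_B$.

(e) ⟹ (c). Since $\sigma_A+\sigma_B\circ\varrho\ge\pi+\pi\circ\varrho=0$, condition (e) gives (5) for this pair, and Lemma 2.2 applies.

Suppose next that $X$ is reflexive, so that $\widetilde A=A$ and $\widetilde B=B$. For any $h\in\mathcal H_A$ and $k\in\mathcal H_B$,
$$(h+k\circ\varrho)(z)=(h-\pi)(z)+(k-\pi)(\varrho z).$$
Both terms are nonnegative. By Lemma 2.1(a), their sum vanishes exactly when $z\in\mathcal G(A)$ and $\varrho z\in\mathcal G(B)$. Hence (f) and (g) are each equivalent to (a′).

Finally, for general $X$, let $h,k$ satisfy (9). By Remark 2.3, $h_p\in\mathcal H_A$ and $k_q\in\mathcal H_B$. The functions $f=h_p$ and $g=k_q\circ\varrho$ therefore satisfy $f\ge\pi\ge-g$, and
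$$\operatorname{dom}f-\operatorname{dom}g=\operatorname{dom}h-\varrho(\operatorname{dom}k)-(p-\varrho q).$$
Lemma 3.1 gives (c). □

**Corollary 3.4 ([12, Corollary 3.4]).** *Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type* (D). *The inclusion*
$$X\times X^*\subseteq\mathcal G(\widetilde S)+\mathcal G(-\widetilde T)$$
*is equivalent to each of* (b)–(e), *and for reflexive $X$ to each of* (f) *and* (g), *required for all $(u,u^*),(v,v^*)\in Z$. It holds if every $(w,w^*)\in Z$ satisfies* (9) *for some $h\in\mathcal H_S$, $k\in\mathcal H_T$. In particular, it holds if $\operatorname{dom}\varphi_S-\varrho_1(\operatorname{dom}\varphi_T)=Z$.*

**Proof.** Apply Theorem 3.3 to all $(u,u^*),(v,v^*)\in Z$. Under the last hypothesis, the choice $h=\varphi_S$, $k=\varphi_T$ makes the set in (9) equal to $Z$. □

**Remark 3.5.** Lemma 3.1 is not a reproof of the Attouch–Brézis theorem. It uses no lower semicontinuity, and it becomes false if $f\ge\pi\ge-g$ is weakened to $f+g\ge0$. Indeed, for infinite-dimensional $X$, take a discontinuous linear functional $f$ on $Z$ and $g=-f$. Then $F=Z$, while (4) would force $f=[\,\cdot\,,\xi]$.

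## 4. The range of the sum

Since the lemmas cover both reflections, the result for the range needs no new argument.

**Theorem 4.1 ([12, Theorem 4.2]).** *Let $X$ be a Banach space and let $S,T:X\rightrightarrows X^*$ be maximal monotone of type* (D). *Given $(u,u^*),(v,v^*)\in Z$, put $w^*=u^*+v^*$, $A=S_{(u,u^*)}$ and $B=T_{(v,v^*)}$. Read conditions* (b)–(g) *of Theorem 3.3 with these $A,B$ and with $\varrho_2$ in place of $\varrho_1$. Then*
$$w^*\in R\big(\widetilde S(\cdot+u)+\widetilde T(\cdot+v)\big)\tag{10}$$
*is equivalent to each of* (b)–(e), *and for reflexive $X$ also to each of* (f) *and* (g). *Moreover,* (10) *holds if, for some $h\in\mathcal H_S$ and $k\in\mathcal H_T$,*
$$\bigcup_{\lambda>0}\lambda\big(\operatorname{dom}h-\varrho_2(\operatorname{dom}k)-(u-v,w^*)\big)\ \text{ is a closed subspace of }Z.\tag{11}$$

**Proof.** Take $\varrho=\varrho_2$, $p=(u,u^*)$ and $q=(v,v^*)$, so that $p-\varrho q=(u-v,w^*)$. Relation (10) means that some $\xi=(x^{**},x^*)$ satisfies
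$$u^*+x^*\in\widetilde S(x^{**}+u),\qquad v^*-x^*\in\widetilde T(x^{**}+v).$$
This is (a′), and from that point the proof of Theorem 3.3 applies unchanged. □

**Corollary 4.2 ([12, Corollary 4.3]).** *Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type* (D) *and let $u,v\in X$. The operator $\widetilde S(\cdot+u)+\widetilde T(\cdot+v)$ is onto $X^*$ if and only if the equivalent conditions of Theorem 4.1 hold for all $u^*,v^*\in X^*$. It is onto if every $w^*\in X^*$ satisfies* (11) *for some $h\in\mathcal H_S$, $k\in\mathcal H_T$. In particular, it is onto if, for some such $h,k$,*
$$\operatorname{dom}h-\varrho_2(\operatorname{dom}k)-(u-v,0)=D\times X^*,$$
*where $\bigcup_{\lambda>0}\lambda D$ is a closed subspace of $X$.*

**Proof.** Apply Theorem 4.1 to all $u^*,v^*\in X^*$. In the last case, the set in (11) equals $\big(\bigcup_{\lambda>0}\lambda D\big)\times X^*$ for every $w^*$. □
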